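\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\bS}{\mathbf S}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bI}{\mathbf I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bO}{\mathbf O}
\newcommand{\mm}{\mathbf m}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\pL}{p_{\mathrm{LRT}}}

\title{\bf Bounding the type I error of Wilks' test for Gaussian variables after thresholding correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
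\maketitle

\begin{abstract}
We study Wilks' test of independence between a group of Gaussian variables and its complement, when the group was found by thresholding the sample correlations. Saha, Witten and Bien observed in simulations that ignoring this selection makes the test conservative. We prove finite-sample guarantees for every selection event that is convex and symmetric in the sample cross-covariance, given the within-group covariances. Suppose that there are $n$ observations of $p\geqslant3$ variables. For each level $\alpha$ and each $\gamma<1$, the uncorrected test has selective type I error at most $\alpha$ whenever $p\leqslant\gamma n$ and $n\geqslant n_0(\alpha,\gamma)$. For all $n\geqslant p+3$, the test is valid at every level if its p-value is computed as though there were $n-2$ observations. The number two cannot be reduced uniformly over these events and all group sizes. The results rest on new correlation inequalities for the whitened cross-covariance matrix. By contrast, the uncorrected test between two of three thresholded groups can have selective type I error arbitrarily close to one.
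\end{abstract}

\section{Introduction}

A classical test usually loses its type I error guarantee when the hypothesis is chosen from the data. Selective inference restores the guarantee by conditioning on the choice (Fithian et al., 2014; Lee et al., 2016; see Neufeld et al., 2026, for a review). This typically takes a new calculation for each selection rule, and the rule must be known exactly.

Saha, Witten and Bien (2022) identified an apparent exception. They threshold a sample correlation matrix, take a connected component of the resulting graph, and test whether it is independent of the other variables. They construct a selective test, and they assert that Wilks' classical likelihood ratio test is conservative in this setting. The assertion is supported by simulations and by the intuition that the group was chosen for its low correlations. It is not proved.

The closest theory that we know is due to de Chaisemartin and D'Haultf{\oe}uille (2024). They show that, under correct specification, inference from asymptotically normal statistics is conservative after a symmetric convex pre-test. Their tool is the Gaussian correlation inequality of Royen (2014), whose other uses in testing are discussed by Jin et al. (2026). This argument explains the limit in which the sample size $n$ grows and the dimension $p$ is fixed. It does not cover finite samples, or $p$ comparable to $n$ as in the simulations of Saha et al. There the relevant distribution is not Gaussian, and the analogue of Royen's inequality is false for it.

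We show that a correlation inequality nevertheless holds when one of the two sets is Wilks' acceptance region. It applies to Gaussian data and to every selection event that is convex and symmetric in the cross-covariance. At any fixed level, the classical test is exactly conservative once $n$ is large and $p/n$ is bounded away from one. For all $n\geqslant p+3$, giving up two degrees of freedom makes it valid at every level. Neither result involves the population covariance, the threshold, or the probability of selection.

Section~\ref{sec:problem} defines the selection events and reduces the problem to a correlation inequality. Section~\ref{sec:main} states the guarantees and a consequence for power. Section~\ref{sec:fail} gives counterexamples that mark their limits, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Materials.

\section{Problem definition}\label{sec:problem}

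\subsection{The classical test for a fixed group of variables}

Let the rows of $\mathbf X\in\RR^{n\times p}$ be independent $N_p(\mathbf 0,\mathbf\Sigma)$ vectors, where $\mathbf\Sigma$ is positive definite and $3\leqslant p<n$. Write $\bS$ and $\mathbf R$ for the sample covariance and correlation matrices, computed after centering. For a nonempty proper subset $\cR$ of $\{1,\dots,p\}$, consider
\[
H_0^{\cR}:\ \mathbf\Sigma_{\cR,\cR^c}=\mathbf 0 .
\]
Unless stated otherwise, probabilities are computed under this hypothesis.

Index the smaller of $\cR$ and $\cR^c$ by $1$ and the larger by $2$, and let $r\leqslant q$ be their sizes. The whitened cross-covariance and Wilks' statistic are
\[
\bM=\bS_{11}^{-1/2}\bS_{12}\bS_{22}^{-1/2},\qquad
W=\frac{|\bS|}{|\bS_{11}|\,|\bS_{22}|}=|\bI_r-\bM\bM^\top| .
\]
For real $N>p$, let $G_N$ be the distribution function of a product of independent $\mathrm{Beta}\{(N-p+j-1)/2,\,q/2\}$ variables, $j=1,\dots,r$. Then $W$ has distribution function $G_n$. The classical p-value is $\pL=G_n(W)$, and the critical value at level $\alpha$ is $w_\alpha=G_n^{-1}(\alpha)$.

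Our guarantees use normality only through the following standard fact.

\begin{proposition}\label{prop:density}
Under $H_0^{\cR}$, the matrix $\bM$ is independent of $(\bS_{11},\bS_{22})$ and has density proportional to
\begin{equation}\label{eq:density}
|\bI_r-\bM\bM^\top|^{(n-p-2)/2}\quad\text{on}\quad
\BB=\{\bM\in\RR^{r\times q}:\|\bM\|_{\mathrm{op}}<1\}.
\end{equation}
This remains true if only one group is Gaussian, provided that the other is independent of it and has an almost surely nonsingular sample covariance.
\end{proposition}

\subsection{Which selection rules do we allow?}

If $H_0^{\cR}$ is tested only on an event $\cE$, then the \emph{selective type I error} is the probability of rejecting it given $\cE$ (Fithian et al., 2014).

\begin{definition}
\textbf{(Convex selection event)} An event of positive probability is a convex selection event for $\cR$ if, up to a null set, it has the form $\{\bS_{12}\in\mathcal K(\bS_{11},\bS_{22})\}$, where each set $\mathcal K(\bS_{11},\bS_{22})$ is convex and symmetric about the origin, and may be empty.
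\end{definition}

The dependence on $\bS_{11}$ and $\bS_{22}$ is unrestricted.

\begin{proposition}\label{prop:examples}
Each of the following events is a convex selection event for $\cR$ when it has positive probability.
\begin{enumerate}
\item[(i)] $\cR$ is a connected component of the graph with edges $\{|\mathbf R_{ij}|>c\}$, or of the graph with edges $\{|\bS_{ij}|>c\}$.
\item[(ii)] The components of either graph form a given partition that has $\cR$ as a block.
\item[(iii)] $\cR$ is a cluster produced by single or average linkage with dissimilarity $1-|\mathbf R_{ij}|$, stopped at a fixed height or a fixed number of clusters.
\end{enumerate}
\end{proposition}

The first rule in (i) is that of Saha et al. The second gives the components of the graphical lasso (Witten et al., 2011; Mazumder and Hastie, 2012). Propositions~\ref{prop:density} and~\ref{prop:examples} are proved in Section~\ref{app:basic}.

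\subsection{Reduction to a correlation inequality}\label{sec:reduction}

Given $(\bS_{11},\bS_{22})$, a convex selection event says that $\bM$ lies in a symmetric convex set $K$. By Proposition~\ref{prop:density}, it suffices to bound
\begin{equation}\label{eq:target}
\PP(W\leqslant w\mid\bM\in K)
\end{equation}
uniformly over fixed symmetric convex sets $K$ of positive probability. Conversely, each such $K$ defines a convex selection event. So the classical test is conservative for all these events precisely when $\{W>w_\alpha\}$ is nonnegatively correlated with every such $K$.

If $r=1$, this is immediate. The vector $\bM$ is spherically symmetric, so $\PP(\bM\in K\mid W)$ is nondecreasing in $W$.

If $r\geqslant2$, then $W$ is not independent of the direction of $\bM$, and this argument fails. Nor does \eqref{eq:density} satisfy a general correlation inequality. For $2^{-1/2}<c<1$, two entries in the same row of $\bM$ cannot both exceed $c$ in absolute value. The two corresponding symmetric slabs are therefore negatively correlated.

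\section{Selective type I error of the classical test}\label{sec:main}

\subsection{Exact control at a fixed level}

\begin{theorem}\label{thm:exact}
Let $n\geqslant p+3$ and $\alpha\in(0,1)$. Suppose that $r=1$ or that
\begin{equation}\label{eq:cond}
(1-\alpha)\log(1/w_\alpha)\int_0^\infty\frac{n-p-3+2s}{n+2s}\,\frac{w_\alpha^s}{\EE(W^s)}\,ds\geqslant1 .
\end{equation}
Then, for every $\mathbf\Sigma$ satisfying $H_0^{\cR}$ and every convex selection event $\cE$ for $\cR$,
\begin{equation}\label{eq:valid}
\PP(\pL\leqslant\alpha\mid\cE)\leqslant\alpha .
\end{equation}
In particular, \eqref{eq:valid} holds for all group sizes in each of the following cases:
\begin{enumerate}
\item[(i)] $p\leqslant\gamma n$ and $n\geqslant n_0$, where $\gamma<1$ is arbitrary and $n_0$ depends only on $\alpha$ and $\gamma$;
\item[(ii)] $\alpha=0.05$, $p\geqslant100$ and $n\geqslant2p$.
\end{enumerate}
\end{theorem}

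The proof is in Section~\ref{app:exact}. Condition \eqref{eq:cond} depends only on $(n,r,q,\alpha)$. Since $\EE(W^s)$ is a product of ratios of beta functions, the condition can be checked by a one-dimensional integral.

\subsection{Control at every level}

The next result needs no condition beyond $n\geqslant p+3$. For $Y\sim\mathrm{Beta}\{(n-p)/2,\,q/2\}$, define
\begin{equation}\label{eq:eps}
\varepsilon=\frac{2}{n-p-2}\,\EE\left\{\frac{(1-qY/2)_+}{1-Y}\right\}.
\end{equation}

\begin{theorem}\label{thm:all}
Let $n\geqslant p+3$. For every $\mathbf\Sigma$ satisfying $H_0^{\cR}$, every convex selection event $\cE$ for $\cR$, and every $\alpha\in(0,1)$:
\begin{enumerate}
\item[(i)] $\PP\{G_{n-2}(W)\leqslant\alpha\mid\cE\}\leqslant\alpha$;
\item[(ii)] $\PP(\pL\leqslant\alpha\mid\cE)\leqslant(\alpha+\varepsilon)/(1+\varepsilon)$, and
\begin{equation}\label{eq:epsbound}
\varepsilon\leqslant\frac{2}{n-p-2}\,\min\left\{1,\ \left(\frac{2e}{n-p}+\frac{4e}{p}\right)^{(n-p)/2}\right\}.
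\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:all}. Part (i) gives one p-value that is valid for every convex selection event. To use it, the analyst need not know which rule or which fixed threshold was applied.

Part (ii) shows that any excess error of the uncorrected test vanishes as $n-p\to\infty$, however quickly $p$ grows. In the simulation design of Saha et al., with $p=100$, we have $\varepsilon<6\times10^{-4}$ at $n=110$ and $\varepsilon<10^{-17}$ at $n=150$. At $n=200$, Theorem~\ref{thm:exact}(ii) gives exact control at level $0.05$.

\subsection{Conditioning and power}

For observed data $\mathbf x$ in $\cE$, consider the selective p-value
\[
p_{\mathrm{sel}}(\mathbf x)=\PP\{W\leqslant W(\mathbf x)\mid\cE,\ \bS_{11}=\bS_{11}(\mathbf x),\ \bS_{22}=\bS_{22}(\mathbf x)\}.
\]
It is free of unknown parameters, and under $H_0^{\cR}$ it is uniform given $\cE$. It equals \eqref{eq:target} at $w=W(\mathbf x)$. Applying the two theorems to the event $\{\bM\in K\}$ therefore gives the following.

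\begin{corollary}\label{cor:power}
Let $n\geqslant p+3$ and let $\cE$ be a convex selection event. For almost every $\mathbf x$ in $\cE$, we have $p_{\mathrm{sel}}(\mathbf x)\leqslant\pL(\mathbf x)+\varepsilon$. Under the conditions of Theorem~\ref{thm:exact}, $\pL(\mathbf x)\leqslant\alpha$ implies $p_{\mathrm{sel}}(\mathbf x)\leqslant\alpha$. The selective test is then at least as powerful as the classical test against every $\mathbf\Sigma$.
\end{corollary}

The p-value of Saha et al. also conditions on the singular vectors of $\bM$, for ease of computation. Corollary~\ref{cor:power} makes no claim about that version.

\subsection{Outline of the proofs}

We factor $W=\prod_{i=1}^r(1-U_i)$ into independent terms, one for each row of $\bM$, and use three observations.
\begin{enumerate}
\item \textbf{Shrinking the last factor:} Decreasing $U_r$ shrinks the last row of $\bM$. After averaging against a suitable log-concave weight, this makes selection more likely. This step uses Anderson's (1955) inequality conditionally, in the manner of \v{S}id\'ak (1967).
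\item \textbf{Exchanging the factors:} After a random rotation of $K$, the selection probability is a symmetric function of $U_1,\dots,U_r$, so any factor can be treated as the last. The symmetry comes from Gelfand's (1950) transposition argument.
\item \textbf{Choosing the weights:} We express the covariance between selection and rejection through such weighted averages. For Theorem~\ref{thm:exact} we solve the Stein equation of an infinitely divisible law (see Arras and Houdr\'e, 2019) and bound the growth of the solution. For Theorem~\ref{thm:all} we replace one factor at a time, as in the usual proof of Harris's (1960) inequality.
\end{enumerate}

\section{Where does conservativeness fail?}\label{sec:fail}

\subsection{Extreme levels and very small samples}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] Let $r\geqslant2$, $n\geqslant p+3$ and $0\leqslant d<2-2/r$. For every sufficiently small $\alpha$, some convex selection event $\cE$ has $\PP\{G_{n-d}(W)\leqslant\alpha\mid\cE\}>\alpha$.
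\item[(ii)] Fix $\alpha\in(0,1)$, and let $r=q=2j$ and $n=p+1$. There are convex selection events $\cE_j$ with $\PP(\pL\leqslant\alpha\mid\cE_j)\to1$ as $j\to\infty$.
\end{enumerate}
\end{proposition}

Taking $d=0$ in (i) shows that $n_0$ must depend on $\alpha$ in Theorem~\ref{thm:exact}, and that $\varepsilon$ cannot be replaced by zero in Theorem~\ref{thm:all}. Taking $r$ large shows that no constant below two works in Theorem~\ref{thm:all}(i). The proof is in Section~\ref{app:sharp}.

\subsection{Testing two of three selected groups}

Our theorems concern a group and its whole complement. The intuition about low correlations applies equally well to any two estimated groups, but there it can be wrong.

\begin{proposition}\label{prop:three}
Let $p\geqslant5$, $n\geqslant p+3$ and $\Pi=\{\{1,2\},\{3,4\},\{5,\dots,p\}\}$. There are thresholds $c_\delta$ and positive definite matrices $\mathbf\Sigma_\delta$, block diagonal with respect to $\Pi$, with the following property. Given that thresholding the correlations at $c_\delta$ returns $\Pi$, Wilks' statistic for $\{1,2\}$ versus $\{3,4\}$ converges in distribution to $\mathrm{Beta}\{(n-p)/2,\,1/2\}$ as $\delta\to0$.
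\end{proposition}

The classical critical value for two groups of size two tends to one as $n\to\infty$. With $n=p+3$ large and $\delta$ small, the selective type I error is therefore arbitrarily close to one. The reason is that both groups are forced to be nearly orthogonal to the third, which confines them to a common subspace of low dimension. The example uses nearly collinear variables and a rare selection event. The proof is in Section~\ref{app:three}.

\section{Discussion}\label{sec:disc}

The conservativeness reported by Saha et al. holds exactly at each fixed level, for large $n$ with $p/n$ bounded away from one. It holds up to an explicit error for all $n\geqslant p+3$. Its source is the convexity and symmetry of the selection event, together with the structure of the determinant. The classical test can still have very low power, so selective tests remain useful.

We have not shown that the uncorrected test is exactly conservative after thresholding at every level and every $n>p$. The events in Proposition~\ref{prop:sharp} are not constructed by thresholding, so that statement may be true, but a proof would have to use more than convexity and symmetry. For $r\geqslant2$, our results do not cover $n=p+2$ or the statistics of Roy, Pillai and Lawley--Hotelling. They also do not cover the test of mutual independence of three or more selected groups.

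\newpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}

Throughout, we write
\[
a=\frac{n-p-2}{2},\qquad a_i=a+\frac{r-i}{2},\qquad b=\frac q2\geqslant1,\qquad \ell(u)=-\log(1-u).
\]
We use Pr\'ekopa's (1973) theorem: integrating a log-concave function over some of its variables gives a log-concave function of the others. In particular, convolutions and survival functions of log-concave densities are log-concave.

\section{Proofs of Propositions \ref{prop:density} and \ref{prop:examples}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Under $H_0^{\cR}$, the Wishart density of $\bS$ is $|\bS|^a$ times a function of $(\bS_{11},\bS_{22})$. We have $|\bS|=|\bS_{11}||\bS_{22}|W$, and the Jacobian of $\bS_{12}\mapsto\bM$ depends only on the diagonal blocks. This proves the first claim.

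For the second, condition on the data of the possibly non-Gaussian group. They enter $\bM$ only through their centered and whitened version, which is an orthonormal frame in $\one_n^\perp$. The Gaussian data are invariant in law under orthogonal maps that fix $\one_n$. Hence the joint conditional law of $\bM$ and the Gaussian group's sample covariance is the same for every frame. It must therefore equal the law found in the fully Gaussian case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Given the diagonal blocks, each cross-correlation is linear in $\bS_{12}$. The events in (i) and (ii) consist of a condition on the diagonal blocks and upper bounds on the absolute values of the cross entries.

For (iii), run the algorithm with merges between $\cR$ and $\cR^c$ forbidden. This restricted run depends only on the diagonal blocks. Apart from ties, $\cR$ is a cluster of the actual run exactly when it is a cluster of the restricted run and no forbidden merge would have been chosen. The latter means that, at each step, every cross pair of clusters is more dissimilar than the merged pair, and that at the end every cross pair exceeds the stopping height, if there is one. Each of these conditions bounds a maximum or an average of absolute cross-correlations by a function of the diagonal blocks.
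\end{proof}

\section{Three lemmas}\label{app:lemmas}

Let $\mm_1,\dots,\mm_r\in\RR^q$ be the rows of $\bM\in\BB$, and set
\[
\bQ_0=\bI_q,\qquad \bQ_i=\bQ_{i-1}-\mm_i\mm_i^\top,\qquad
\mathbf z_i=\bQ_{i-1}^{-1/2}\mm_i=\sqrt{u_i}\,\boldsymbol\zeta_i,\quad\|\boldsymbol\zeta_i\|=1 .
\]
When $\bM$ has density \eqref{eq:density}, we write $U_i$ for $u_i$, and put $T_i=\ell(U_i)$ and $T=\sum_iT_i$.

\begin{lemma}\label{lem:coords}
Each $u_i$ is a convex function on $\BB$ that is unchanged when any row changes sign. We have $W=\prod_i(1-u_i)$ and
\begin{equation}\label{eq:jac}
d\bM\ \propto\ \prod_{i=1}^ru_i^{b-1}(1-u_i)^{(r-i)/2}\,du_i\,d\boldsymbol\zeta_i,\qquad u\in[0,1)^r,
\end{equation}
where $d\boldsymbol\zeta_i$ is the uniform measure on the sphere.
\end{lemma}

\begin{proof}
The first claim follows from
\[
u_i=\mm_i^\top\bQ_{i-1}^{-1}\mm_i=\sup_{\mathbf v\in\RR^q}\Big\{2\mathbf v^\top\mm_i-\|\mathbf v\|^2+\sum_{j<i}(\mathbf v^\top\mm_j)^2\Big\}.
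\]
Next, $\bQ_i=\bQ_{i-1}^{1/2}(\bI-\mathbf z_i\mathbf z_i^\top)\bQ_{i-1}^{1/2}$. So $\BB$ corresponds to $\|\mathbf z_i\|<1$ for all $i$, and $|\bQ_i|=\prod_{j\leqslant i}(1-u_j)$. Finally, $W=|\bQ_r|$, and $d\mm_i=|\bQ_{i-1}|^{1/2}d\mathbf z_i$ given the earlier rows.
\end{proof}

Thus $T=-\log W$, and the $U_i$ are independent $\mathrm{Beta}(b,a_i+1)$ variables. The density of $T_i$ is
\[
g_i(x)=c_ie^{-(a_i+1)x}(1-e^{-x})^{b-1},\qquad x>0,
\]
which is log-concave. The substitution $x'=\ell(\lambda u)$ gives, for any $\varphi\geqslant0$,
\begin{equation}\label{eq:subst}
\int_0^{\ell(u)}g_i(x')\varphi(x')\,dx'=c_iu^b\int_0^1\lambda^{b-1}(1-\lambda u)^{a_i}\varphi\{\ell(\lambda u)\}\,d\lambda .
\end{equation}

Fix a nonempty symmetric convex set $K$. For $\eta>0$, the function $\phi(\bM)=\exp\{-\mathrm{dist}(\bM,K)^2/\eta\}$ is even, log-concave and continuously differentiable, with bounded gradient. It tends to the indicator of $K$ almost everywhere as $\eta\to0$. Define
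\[
f(\bM)=\EE_{\bO}\,\phi(\bO\bM),\qquad H(u)=\EE_{\boldsymbol\zeta}\,f\{\bM(u,\boldsymbol\zeta)\},
\]
where $\bO$ is a Haar orthogonal $r\times r$ matrix and the $\boldsymbol\zeta_i$ are independent and uniform. Both \eqref{eq:density} and $T$ are invariant under $\bM\mapsto\bO\bM$. Hence
\begin{equation}\label{eq:smooth}
\EE\{H(U)\varphi(T)\}=\EE\{\phi(\bM)\varphi(T)\}\longrightarrow\EE\{\one(\bM\in K)\varphi(T)\}\qquad(\eta\to0)
\end{equation}
for every bounded measurable $\varphi$.

\begin{lemma}\label{lem:sym}
The function $H$ is symmetric in $u_1,\dots,u_r$.
\end{lemma}

\begin{proof}
The function $f$ depends only on $\bM^\top\bM=\bI-\bQ_r$. So it suffices to show that the law of $\bQ_r$, for fixed $u$, is unchanged by permuting the $u_i$.

Let $\bA_i=\bO_i\,\mathrm{diag}(\sqrt{1-u_i},1,\dots,1)\,\bO_i'$, where the $\bO_i$ and $\bO_i'$ are independent Haar orthogonal $q\times q$ matrices. Put $\bC_0=\bI$ and $\bC_i=\bA_1\cdots\bA_i$. The matrix $\bA_i\bA_i^\top$ has the law of $\bI-u_i\boldsymbol\zeta_i\boldsymbol\zeta_i^\top$, which is invariant under orthogonal conjugation. By the polar decomposition of $\bC_{i-1}$ and induction, $\bC_i\bC_i^\top$ has the law of $\bQ_i$.

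Suppose that the law of a random square matrix is invariant under left and right orthogonal multiplication. By the singular value decomposition, that matrix has the same law as its transpose. This applies to each $\bA_i$ and to $\bA_i\bA_{i+1}$, so
\[
\bA_i\bA_{i+1}\overset d=\bA_{i+1}^\top\bA_i^\top\overset d=\bA_{i+1}\bA_i .
\]
Adjacent factors can therefore be exchanged without changing the law of $\bC_r$.
\end{proof}

Only the last row of $\bM(u,\boldsymbol\zeta)$ depends on $u_r$, and it is proportional to $\sqrt{u_r}$. Therefore
\begin{equation}\label{eq:deriv}
2u_r\,\partial_rH(u)=\EE_{\boldsymbol\zeta}\{\mm_r^\top\nabla_{\mm_r}f(\bM)\}.
\end{equation}
By Lemma~\ref{lem:sym}, $|\partial_iH|\leqslant Cu_i^{-1/2}$ for all $i$. For a bounded measurable function $J\geqslant0$ on $[0,1)^r$, we may thus define the absolutely convergent integral
\[
I_i(J)=\EE\int_0^1(J\,\partial_iH)(U_1,\dots,U_{i-1},u,U_{i+1},\dots,U_r)\,du .
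\]

Call a function on $[0,1)^r$ \emph{admissible} if it is almost everywhere a positive mixture of bounded log-concave functions that are nonincreasing in each coordinate. Products of admissible functions are admissible.

\begin{lemma}\label{lem:flux}
We have $I_i(J)\leqslant0$ whenever the following function is admissible:
\begin{equation}\label{eq:omega}
\omega(u)=u_i^{-b}J(u)\prod_{j<i}(1-u_j)^a\prod_{j>i}(1-u_j)^{a-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
First let $\omega_0$ be bounded, log-concave and nonincreasing in each coordinate. Put $\Omega(\bM)=\omega_0\{u(\bM)\}$ on $\BB$, and $\Omega=0$ elsewhere. By Lemma~\ref{lem:coords}, $\Omega$ is log-concave. It is also even in the block $\bM_-$ of the first $r-1$ rows, for fixed $\mm_r$.

Fix $\mm_r$ and $\bO$, and write $\phi_{\bO}(\bM)=\phi(\bO\bM)$. The function
\[
\mathbf v\longmapsto\int\phi_{\bO}(\bM_-,\mathbf v)\,\Omega(\bM_-,\mm_r)\,d\bM_-
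\]
is log-concave by Pr\'ekopa's theorem. It is even, by the substitution $\bM_-\mapsto-\bM_-$. Hence it is nonincreasing along rays from the origin, and its derivative at $\mathbf v=\mm_r$ in the direction $\mm_r$ is at most zero. Integrating over $\mm_r$ and $\bO$ gives $\int\Omega\,\mm_r^\top\nabla_{\mm_r}f\,d\bM\leqslant0$. By \eqref{eq:jac} and \eqref{eq:deriv},
\[
\int\omega_0\,\partial_rH\ u_r^b\prod_{j<r}u_j^{b-1}(1-u_j)^{(r-j)/2}\,du\leqslant0 .
\]

Now use Lemma~\ref{lem:sym} to move coordinate $i$ to the last position, keeping the others in order. Since $\omega_0$ was arbitrary, we obtain
\[
\int\omega_0\,\partial_iH\ u_i^b\prod_{j<i}u_j^{b-1}(1-u_j)^{(r-j)/2}\prod_{j>i}u_j^{b-1}(1-u_j)^{(r-j+1)/2}\,du\leqslant0 .
\]
With $\omega$ in place of $\omega_0$, the left side is a positive multiple of $I_i(J)$ and converges absolutely. Integrating over the mixture that represents $\omega$ completes the proof.
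\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

The case $r=1$ was settled in Section~\ref{sec:reduction}. Put
\[
t=\log(1/w_\alpha),\quad \kappa=a-\tfrac12\geqslant0,\quad \mu=\tfrac n2,\quad \theta=\tfrac{rq}2,\quad L(s)=\EE e^{-sT}.
\]
Then $\PP(T>t)=\alpha$. We write $(\chi\star\psi)(\tau)=\int_0^\infty\chi(v)\psi(\tau+v)\,dv$.

\subsection{The Stein equation}

Let
\[
k_i(v)=e^{-(a_i+1)v}\,\frac{1-e^{-bv}}{1-e^{-v}},\qquad k=\sum_ik_i .
\]
Gauss's integral for the digamma function shows that $-\frac{d}{ds}\log\EE e^{-sT_i}=\int_0^\infty e^{-sv}k_i(v)\,dv$. By uniqueness of Laplace transforms, for bounded measurable $\varphi$,
\begin{equation}\label{eq:sizebias}
\EE\{T_i\varphi(T_i)\}=\int_0^\infty k_i(v)\,\EE\varphi(T_i+v)\,dv .
\end{equation}

Let $\mathcal C$ be the set of bounded, continuous, integrable functions $\chi\geqslant0$ on $[0,\infty)$ for which $e^{\mu v}\chi(v)$ is nondecreasing. This set is closed under sums and under the shifts $\chi\mapsto\chi(y+\cdot)$, $y\geqslant0$. We claim that
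\begin{equation}\label{eq:class}
k,\qquad \nu:=-k',\qquad \chi_i:=-k_i'-\kappa k_i\qquad\text{all belong to }\mathcal C .
\end{equation}
To see this, put $y=e^{-v}$ and $A=1-\lambda+\lambda y$. Then $k_i=b\int_0^1y^{a_i+1}A^{b-1}d\lambda$, and for $\kappa'\in\{0,\kappa\}$,
\[
-k_i'-\kappa'k_i=b\int_0^1\big\{(a_i+1-\kappa')\,y^{a_i+1}A^{b-1}+(b-1)\lambda\,y^{a_i+2}A^{b-2}\big\}\,d\lambda .
\]
Both coefficients are nonnegative. Since $0\leqslant\partial\log A/\partial\log y\leqslant1$, each term has logarithmic derivative in $\log y$ at most $a_i+1+b\leqslant\mu$. This proves \eqref{eq:class}. Note also that $\int_0^\infty\nu=k(0)=\theta$.

\begin{lemma}\label{lem:stein}
There is a bounded function $\psi\geqslant0$ on $[0,\infty)$ with
\begin{equation}\label{eq:stein}
\tau\psi(\tau)-(k\star\psi)(\tau)=\one(\tau>t)-\alpha .
\end{equation}
If \eqref{eq:cond} holds, then $e^{-\kappa\tau}(\chi\star\psi)(\tau)$ is nonincreasing for every $\chi\in\mathcal C$.
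\end{lemma}

\begin{proof}
For $\tau>t$, define
\[
\psi(\tau)=(1-\alpha)\int_0^\infty\frac{e^{-s\tau}}{L(s)}\,ds .
\]
Since $1/L$ grows polynomially, this function and its derivative are bounded. The Laplace transform of $k$ is $-L'/L$, so for $\tau>t$,
\[
\tau\psi(\tau)-(k\star\psi)(\tau)=-(1-\alpha)\int_0^\infty\frac{\partial}{\partial s}\left\{\frac{e^{-s\tau}}{L(s)}\right\}ds=1-\alpha .
\]

Keeping these values fixed, define $\psi$ on $[0,t]$ by
\begin{equation}\label{eq:fixed}
\psi(\tau)=\int_0^1\lambda^\theta\,\Psi(\lambda\tau)\,d\lambda,\qquad\Psi=\nu\star\psi .
\end{equation}
The right side is a contraction on the nonnegative continuous functions on $[0,t]$, with constant $\theta/(\theta+1)$. So a solution exists. Since $\nu$ is smooth with integrable derivative, $\Psi$ and then $\psi$ are continuously differentiable on $[0,t]$.

Equation \eqref{eq:fixed} gives $\tau\psi'+(\theta+1)\psi=\Psi$, while $(k\star\psi)'=\Psi-\theta\psi$. Hence $\tau\psi-k\star\psi$ is constant on $[0,t]$. By \eqref{eq:sizebias}, $T\psi(T)-(k\star\psi)(T)$ has mean zero, so the constant is $-\alpha$. This proves \eqref{eq:stein}. As $k\star\psi$ is continuous, it also shows that $\psi$ jumps upward by $1/t$ at $t$.

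Let $D=\kappa\psi-\psi'$, defined separately on $[0,t]$ and $(t,\infty)$. Then $D>0$ on $(t,\infty)$, and \eqref{eq:cond} says exactly that
\[
\int_0^\infty e^{-\mu v}D(t+v)\,dv=(1-\alpha)\int_0^\infty\frac{\kappa+s}{\mu+s}\,\frac{e^{-st}}{L(s)}\,ds\geqslant\frac1t .
\]
Let $\chi\in\mathcal C$ and $\tau\leqslant t$. Accounting for the jump of $\psi$, and using $\chi(t-\tau+v)\geqslant e^{-\mu v}\chi(t-\tau)$, we get
\begin{equation}\label{eq:growth}
\kappa(\chi\star\psi)(\tau)-(\chi\star\psi)'(\tau)=(\chi\star D)(\tau)-\frac{\chi(t-\tau)}t\geqslant\int_0^{t-\tau}\chi(v)D(\tau+v)\,dv .
\end{equation}

Suppose that $D_*=\min_{[0,t]}D$ is negative. Taking $\chi=\nu$ in \eqref{eq:growth} gives $\kappa\Psi-\Psi'\geqslant\theta D_*$ on $[0,t]$. By \eqref{eq:fixed} and $\kappa\Psi\geqslant0$,
\[
D(\tau)=\int_0^1\lambda^\theta\{\kappa\Psi(\lambda\tau)-\lambda\Psi'(\lambda\tau)\}\,d\lambda
\geqslant\int_0^1\lambda^{\theta+1}(\kappa\Psi-\Psi')(\lambda\tau)\,d\lambda
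\geqslant\frac{\theta}{\theta+2}D_*>D_*
\]
for all $\tau\in[0,t]$, which is a contradiction. Thus $D\geqslant0$ everywhere.

The left side of \eqref{eq:growth} is therefore nonnegative for $\tau\leqslant t$. For $\tau>t$ it equals $(\chi\star D)(\tau)\geqslant0$. Since $\chi\star\psi$ is continuous, the lemma follows.
\end{proof}

\subsection{Condition (\ref{eq:cond}) implies (\ref{eq:valid})}

Let $U^{i,v}$ be the vector obtained from $U$ by increasing $T_i$ by $v$. By \eqref{eq:stein} and \eqref{eq:sizebias},
\[
\EE\big[H(U)\{\one(T>t)-\alpha\}\big]=\sum_{i=1}^r\int_0^\infty k_i(v)\,\EE\big[\{H(U^{i,v})-H(U)\}\psi(T+v)\big]\,dv .
\]
Write each increment of $H$ as an integral of $\partial_iH$. By Fubini's theorem, the $i$th term is $I_i(J_i)$ for the bounded function
\[
J_i(u)=\int_0^xg_i(x')\int_0^\infty k_i(x-x'+v)\,\psi(\tau+v)\,dv\,dx',\qquad x=\ell(u_i),\quad\tau=\sum_j\ell(u_j).
\]

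We check the hypothesis of Lemma~\ref{lem:flux}. For $y\geqslant0$, set
\[
\Xi_y(\tau)=e^{\kappa(y-\tau)}\int_0^\infty\chi_i(y+v)\psi(\tau+v)\,dv .
\]
By \eqref{eq:class} and Lemma~\ref{lem:stein}, $\Xi_y$ is nonnegative and nonincreasing. As a function of $u$, it is a mixture of indicators of the convex sets $\{\sum_j\ell(u_j)\leqslant\tau_0\}$, and so it is admissible.

The definition of $\chi_i$ gives $k_i(d+v)=\int_d^\infty e^{\kappa(y-d)}\chi_i(y+v)\,dy$. Insert this with $d=x-x'$ and apply \eqref{eq:subst}. Then $e^d=(1-\lambda u_i)/(1-u_i)$, and $e^{\kappa\tau}=\prod_j(1-u_j)^{-\kappa}$. The function \eqref{eq:omega} becomes
\[
c_i\prod_{j<i}(1-u_j)^{1/2}\int_0^1\!\!\int_0^\infty\lambda^{b-1}(1-\lambda u_i)^{a_i-\kappa}\,\one\!\left(\frac{1-\lambda u_i}{1-u_i}\leqslant e^y\right)\Xi_y(\tau)\,dy\,d\lambda .
\]
Here $a_i>\kappa$, and the indicator restricts $u_i$ to an interval starting at zero. Every factor is admissible, so $I_i(J_i)\leqslant0$.

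By \eqref{eq:smooth}, $\PP(\bM\in K,\,T>t)\leqslant\alpha\,\PP(\bM\in K)$. Section~\ref{sec:reduction} now gives \eqref{eq:valid}.

\subsection{Verifying condition (\ref{eq:cond})}

Let $\sigma^2=\mathrm{var}(T)=\int_0^\infty vk(v)\,dv$, and put $\beta=\EE T/\sigma$ and $z=(t-\EE T)/\sigma$. Since $e^{(a+1)v}k(v)$ is nonincreasing, $\sigma^2\leqslant\EE T/(a+1)$. Since $k\in\mathcal C$, we have $\EE T=\int_0^\infty k\geqslant\theta/\mu$. These bounds and Cantelli's inequality give
\[
\beta^2\geqslant\frac{rq(n-p)}{2n},\qquad z^2\leqslant\max\left(\frac{1-\alpha}\alpha,\frac\alpha{1-\alpha}\right).
\]

Next, $(\log L)''\leqslant\sigma^2$ on $[0,\infty)$, so $L(s)\leqslant\exp(-s\,\EE T+s^2\sigma^2/2)$. We also use the standard bound on Mills' ratio,
\[
\int_0^\infty e^{-zs-s^2/2}\,ds\geqslant\frac{2}{z+\sqrt{z^2+4}},\qquad z\in\RR,
\]
which expresses that a truncated normal variable has nonnegative variance. Since $t/\sigma=\beta+z$, the left side of \eqref{eq:cond} is at least
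\begin{equation}\label{eq:lower}
(1-\alpha)\,\frac{n-p-3}{n}\,\frac{2(\beta+z)}{z+\sqrt{z^2+4}} .
\end{equation}

In case (ii) with $r\geqslant2$, we have $\beta\geqslant7$, $|z|\leqslant\sqrt{19}$ and $(n-p-3)/n\geqslant0.485$. The last fraction in \eqref{eq:lower} is at least $2(7+z)/(4.8+z)\geqslant2.4$. So \eqref{eq:lower} exceeds $1.1$.

In case (i), take $n\geqslant6/(1-\gamma)$, so that $(n-p-3)/n\geqslant(1-\gamma)/2$. Then \eqref{eq:lower} exceeds one whenever $rq$ exceeds a constant depending only on $\alpha$ and $\gamma$.

Finitely many pairs $(r,q)$ remain. Fix one and let $n\to\infty$. Then $L(\mu s)\to(1+s)^{-\theta}$. So $\mu T$ converges in law to a gamma variable with density $g(x)=x^{\theta-1}e^{-x}/\Gamma(\theta)$, and $\mu t$ converges to its upper $\alpha$ quantile $t_0$. By Fatou's lemma and integration by parts, the lower limit of the left side of \eqref{eq:cond} is at least
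\[
(1-\alpha)\,t_0\int_0^\infty e^{-st_0}(1+s)^\theta\,ds=(1-\alpha)\left\{1+\frac{\theta\alpha}{t_0\,g(t_0)}\right\}.
\]
This exceeds one, because $1-\alpha=\int_0^{t_0}g>t_0\,g(t_0)/\theta$. Hence \eqref{eq:cond} holds for all large $n$, which completes the proof.\qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

\begin{lemma}\label{lem:replace}
Let $n\geqslant p+3$. Let $g_r^*$ be a log-concave density on $(0,\infty)$ such that $g_r^*/g_r$ and $e^{ax}g_r^*(x)$ are nondecreasing. Put $g_i^*=g_i$ for $i<r$, and let $T_1^*,\dots,T_r^*$ be independent with these densities. Then, for every symmetric convex $K$ and every $t>0$,
\[
\PP(\bM\in K,\ T\leqslant t)\geqslant\PP(\bM\in K)\,\PP(T_1^*+\dots+T_r^*\leqslant t).
\]
\end{lemma}

\begin{proof}
Take the $T_i^*$ independent of $U$, and let
\[
P_i=\EE\Big\{H(U)\,\one\Big(\sum_{j\leqslant i}T_j+\sum_{j>i}T_j^*\leqslant t\Big)\Big\},\qquad i=0,\dots,r .
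\]
By \eqref{eq:smooth}, it suffices to prove $P_r\geqslant P_0$. We show that $P_i\geqslant P_{i-1}$ for each $i$.

Let $F$ and $F^*$ be the distribution functions of $T_i$ and $T_i^*$, and put $\bar F^*=1-F^*$. Define $J_0(x,y)=F(x\wedge y)\bar F^*(x\vee y)$. This is absolutely continuous in $x$ and vanishes at $x=0$ and $x=\infty$. Moreover,
\begin{equation}\label{eq:J0}
\partial_xJ_0(x,y)\leqslant\{\one(x\leqslant y)-F^*(y)\}\,g_i(x).
\end{equation}
For $x<y$ this is an equality. For $x>y$ it reads $F(y)g_i^*(x)\geqslant F^*(y)g_i(x)$, which holds because $g_i^*/g_i$ is nondecreasing.

Write $s=t-\sum_{j<i}\ell(u_j)$ and $V=\sum_{j>i}T_j^*$. Multiply \eqref{eq:J0} at $y=s-V$ by $H\geqslant0$, integrate by parts in $x=\ell(u_i)$, and average over the other variables. This gives
\[
P_i-P_{i-1}\geqslant-I_i(J),\qquad J(u)=\EE_V\,J_0\{\ell(u_i),\,s-V\}.
\]
It remains to check the hypothesis of Lemma~\ref{lem:flux}.

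By \eqref{eq:subst}, $J_0\{\ell(u),y\}=c_iu^b\int_0^1\lambda^{b-1}\Phi_\lambda(u,y)\,d\lambda$, where
\[
\Phi_\lambda(u,y)=(1-\lambda u)^{a_i}\,\one(\lambda u\leqslant1-e^{-y})\,\bar F^*\{\ell(u)\vee y\}.
\]
Each factor is log-concave in $(u,y)$ and nonincreasing in $u$. For the last factor, this holds because $\bar F^*$ is log-concave and nonincreasing and $\ell(u)\vee y$ is convex. Either $V=0$ or $V$ has a log-concave density. Hence $\bar\Phi_\lambda(u,s)=\EE\,\Phi_\lambda(u,s-V)$ is also log-concave and nonincreasing in $u$.

We claim that $e^{as}\bar\Phi_\lambda(u,s)$ is nondecreasing in $s$. Extend $g_r^*$ by zero to the negative half-line. If $i=r$, then $V=0$. The indicator in $\Phi_\lambda(u,s)$ is nondecreasing in $s$, and so is
\[
e^{as}\bar F^*(s)=\int_0^\infty e^{-av}\,e^{a(s+v)}g_r^*(s+v)\,dv .
\]
The claim follows because $\bar F^*\{\ell(u)\vee s\}$ is the minimum of $\bar F^*\{\ell(u)\}$ and $\bar F^*(s)$. If $i<r$, write $V=T_r^*+V'$. The claim then follows from
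\[
e^{as}\bar\Phi_\lambda(u,s)=\int e^{ay}\,\EE\,\Phi_\lambda(u,y-V')\ e^{a(s-y)}g_r^*(s-y)\,dy .
\]

Since $\prod_{j<i}(1-u_j)^a=e^{a(s-t)}$, the function \eqref{eq:omega} equals
\[
c_i\int_0^1\lambda^{b-1}\,e^{a(s-t)}\bar\Phi_\lambda(u_i,s)\prod_{j>i}(1-u_j)^{a-1/2}\,d\lambda .
\]
Here $s\leqslant t$ is a concave, coordinatewise nonincreasing function of $u$, and $a\geqslant1/2$. By the claim, each integrand is bounded, log-concave and coordinatewise nonincreasing. So $I_i(J)\leqslant0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
Take $g_r^*(x)\propto e^xg_r(x)$, which satisfies the conditions of Lemma~\ref{lem:replace}. Then $e^{-T_r^*}\sim\mathrm{Beta}(a_r,b)$, while $e^{-T_i^*}\sim\mathrm{Beta}(a_i+1,b)$ for $i<r$. Their product is stochastically at least as large as a product of independent $\mathrm{Beta}(a_i,b)$ variables, whose distribution function is $G_{n-2}$. So \eqref{eq:target} is at most $G_{n-2}(w)$.
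\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
The function $h(x)=e^{ax}g_r(x)=c_re^{-x}(1-e^{-x})^{b-1}$ is log-concave on $[0,\infty)$, with its maximum at $x_0=\log b$. Let $\tilde g(x)=e^{-ax}h(x\wedge x_0)$, so that $\tilde g\geqslant g_r$. Integration by parts gives
\[
\int_0^\infty(\tilde g-g_r)=-\frac1a\int_{x_0}^\infty e^{-ax}h'(x)\,dx=\frac1a\int_{x_0}^\infty\frac{1-be^{-x}}{1-e^{-x}}\,g_r(x)\,dx=\varepsilon .
\]
The density $g_r^*=\tilde g/(1+\varepsilon)$ satisfies the conditions of Lemma~\ref{lem:replace} and is at least $g_r/(1+\varepsilon)$. Hence
\[
\PP(\bM\in K,\ W\geqslant w)\geqslant\frac{\PP(\bM\in K)\,\PP(W\geqslant w)}{1+\varepsilon}.
\]
Taking $w=w_\alpha$ gives the error bound.

It remains to prove \eqref{eq:epsbound}. Since $b\geqslant1$, we have $\varepsilon\leqslant1/a$. This suffices when $q\leqslant3$, because then $4e/p>1$. If $b\geqslant2$, then
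\begin{equation}\label{eq:gamma}
\varepsilon\leqslant\frac{1}{a\,B(a+1,b)}\int_0^{1/b}y^a(1-by)\,dy=\frac{\Gamma(a+b+1)}{a\,\Gamma(a+3)\,\Gamma(b)\,b^{a+1}} .
\end{equation}
Use $\Gamma(a+b+1)/\Gamma(b)\leqslant(a+b)^{a+1}$ and $\Gamma(a+3)\geqslant\{(a+1)/e\}^{a+1}$. These give $\varepsilon\leqslant a^{-1}\{e/(a+1)+e/b\}^{a+1}$, and \eqref{eq:epsbound} follows from $b\geqslant p/4$.
\end{proof}

The value quoted in Section~\ref{sec:main} for $n=110$ comes from \eqref{eq:gamma} with $a=4$ and $b\geqslant25$. The value for $n=150$ comes from \eqref{eq:epsbound}.

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Let $\mathcal L$ be a linear subspace of $\RR^{r\times q}$ such that $W^a$ is integrable on $\mathcal L\cap\BB$. Let $\PP_{\mathcal L}$ have density proportional to $W^a$ there. The set $K_\eta=\{\mathrm{dist}(\bM,\mathcal L)\leqslant\eta\}$ is symmetric and convex. For $w\in(0,1)$,
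\begin{equation}\label{eq:tube}
\limsup_{\eta\to0}\PP(W\geqslant w\mid\bM\in K_\eta)\leqslant\PP_{\mathcal L}(W\geqslant w).
\end{equation}
To see this, rescale the coordinates orthogonal to $\mathcal L$ by $\eta$. The integrand $W^a\one(\bM\in\BB,\,W\geqslant w)$ in the numerator is bounded and upper semicontinuous, with compact support. The integrand $W^a\one(\bM\in\BB)$ in the denominator is lower semicontinuous. Apply the reverse Fatou lemma to the first and Fatou's lemma to the second.

\emph{Part (i).} Let $\mathcal L=\{x\,(\bI_r\ \ \mathbf 0):x\in\RR\}$. On this line $W=(1-x^2)^r$, and $x$ has density proportional to $(1-x^2)^{ra}$. So $\PP_{\mathcal L}(W<w)\geqslant cw^{a+1/r}$ for some $c>0$.

Since $d<2-2/r$, we can choose $s$ with $a+1/r<s<a+1-d/2$. The law $G_{n-d}$ has a finite moment of order $-s$, so $G_{n-d}(w)=O(w^s)$ by Markov's inequality. Thus $\PP_{\mathcal L}(W<w)>G_{n-d}(w)$ for all small $w$. Now apply \eqref{eq:tube} at $w=G_{n-d}^{-1}(\alpha)$.

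\emph{Part (ii).} Here $a=-1/2$. Let $Z_j$ have the null law of $-\log W$ when $r=q=j$ and $n=2j+1$. It is a sum of independent variables $-\log\mathrm{Beta}(i/2,j/2)$, $i=1,\dots,j$. At $i/2$, the digamma function is $\log(i/2)-1/i+O(i^{-2})$ and the trigamma function is $O(1/i)$. With Stirling's formula, these give
\[
\EE Z_j=\log\binom{2j}j+\log j+O(1)=2j\log2+\tfrac12\log j+O(1),\qquad\mathrm{var}(Z_j)=O(\log j).
\]

For $r=q=2j$, let $\mathcal L$ consist of the block diagonal matrices with two $j\times j$ blocks. Under $\PP_{\mathcal L}$, the statistic $-\log W$ is a sum of two independent copies of $Z_j$. Its mean exceeds $\EE Z_{2j}$ by $\frac12\log j+O(1)$, while both standard deviations are $O(\sqrt{\log j})$. By Chebyshev's inequality, $\PP_{\mathcal L}(W<w_\alpha)\to1$. Choose $\eta=\eta_j$ small enough in \eqref{eq:tube}.\qed

\section{Proof of Proposition \ref{prop:three}}\label{app:three}

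Let $\xi\sim N_p(\mathbf 0,\bI)$ and $0<\delta\leqslant1$. Let $\mathbf\Sigma_\delta$ be the covariance matrix of
\[
(\xi_1,\ \xi_1+\delta\xi_2,\ \xi_3,\ \xi_3+\delta\xi_4,\ \xi_5,\dots,\xi_p),
\]
and take $c_\delta=\delta^{3/2}$. Write $\bC$ and $\tilde\bC$ for the centered cross-product matrices of the $n$ copies of $\xi$ and of the observed variables. The density of $\bC$ is proportional to $|\bC|^ae^{-\mathrm{tr}(\bC)/2}$ on the positive definite cone. Its extension by zero is continuous because $a>0$.

For each pair $i<j$ in different blocks, other than $(2,4)$, change variables as follows. Put $C_{ij}=\delta^{1/2}t_{ij}$ if one of the indices is $2$ or $4$, and $C_{ij}=\delta^{3/2}t_{ij}$ otherwise. The Jacobian is constant. The cross-block ratios $\tilde C_{ij}/c_\delta$ are
\[
t_{1j},\quad t_{1j}+t_{2j},\quad t_{3j},\quad t_{3j}+t_{4j}\qquad(j\geqslant5)
\]
and
\[
t_{13},\quad t_{13}+t_{23},\quad t_{13}+t_{14},\quad t_{13}+t_{23}+t_{14}+\delta^{1/2}C_{24}.
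\]
Thresholding returns $\Pi$ exactly when each block is connected and each of these ratios is at most $(\tilde C_{ii}\tilde C_{jj})^{1/2}$ in absolute value.

Let $\delta\to0$ with the new coordinates fixed. Almost everywhere, each block is eventually connected. The indicator of selection therefore converges almost everywhere to that of a set that involves only the $t_{ij}$ and the diagonal of $\bC$.

Since $\tilde C_{ii}\leqslant2\,\mathrm{tr}(\bC)$, every off-diagonal coordinate is at most $4\,\mathrm{tr}(\bC)$ in absolute value on the selection event. Also $|\bC|^a\leqslant\mathrm{tr}(\bC)^{pa}$. By dominated convergence, the conditional law of the new coordinates converges in total variation. The limit has density proportional to $|\bC^0|^ae^{-\mathrm{tr}(\bC)/2}$ on the limiting set, where $\bC^0$ is $\bC$ with the rescaled entries set to zero and is required to be positive definite.

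The only nonzero cross-block entry of $\bC^0$ is $C_{24}$. Hence $|\bC^0|$ is the product of the determinants of the three diagonal blocks and $1-\rho^2$, where
\[
\rho=\frac{C_{24}}{\{(C_{22}-C_{12}^2/C_{11})(C_{44}-C_{34}^2/C_{33})\}^{1/2}} .
\]
The limiting set does not restrict $C_{24}$. So, given the other coordinates, $\rho$ has density proportional to $(1-\rho^2)^a$ on $(-1,1)$. That is, $1-\rho^2\sim\mathrm{Beta}(a+1,1/2)$.

Finally, Wilks' statistic for $\{1,2\}$ versus $\{3,4\}$ is unchanged by invertible linear maps within each group. It can therefore be computed from $\bC$, and in the new coordinates it converges pointwise to $1-\rho^2$.\qed

\end{document}
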